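# A short proof of the normal limits and power comparison for the grouped Farrington test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebrahim, Khattab and El-Kotory showed that the Hosmer–Lemeshow statistic and its Farrington correction are asymptotically normal when the number of groups grows, and that an alignment functional determines which test is more powerful. We give a short, self-contained proof. One substitution lemma removes the estimated coefficients, using only their root-$n$ consistency. The null limits, the local power and the minimum-variance property then follow from a single expansion, and one rate condition of the original power theorem is no longer needed. One subsidiary clause is false as printed for unequal group sizes; we give a counterexample and prove the corrected clause. A short proof of the second-order power formula for a fixed number of groups is included.

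## 1 Introduction

The test of Hosmer and Lemeshow (1980) checks a logistic regression by comparing observed and fitted event counts in $G$ groups of similar risk. Ebrahim, Khattab and El-Kotory (2026), cited below as EKE, subtract the linear term of Farrington (1996) from its statistic $\mathrm{HL}$ and obtain a statistic $\mathrm{EF}$. Their main limit theorem (their Theorem 3) gives the null distributions of both statistics as $G\to\infty$, and their Theorem 4 gives the power. Their Theorem 2 is the counterpart for fixed $G$.

EKE describe their many-groups proofs as an extension of the moment theory of McCullagh (1985), Osius and Rojek (1992) and Farrington (1996). They combine it with a Lyapunov argument for pair sums, citing Morris (1975) and Fahrmeir and Kaufmann (1985). The details are in an online supplement that we have not seen, so our comparison is with this description. We know of no other proof. The nearest general theory is that of Algeri and Khmaladze (2024), who express the effect of estimation as a projection for Poisson counts with bounded means.

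We retain the pair decomposition of EKE and their use of Lyapunov's theorem across groups. The argument is shortened in three ways.

1. *Estimation.* The coefficients are removed by one lemma, which requires only the gradient of a statistic's mean (Lemma 2). We compute no moment of a fitted statistic, and we use neither the linear expansion nor the limit law of the estimator.
2. *One expansion.* The null hypothesis, the local alternatives and all linear corrections of $\mathrm{HL}$ are treated together, for bounded or growing group sizes (Proposition 1).
3. *Fixed number of groups.* A Laplace transform identifies the Bessel factor in the second-order power as a ratio of two chi-squared densities (Theorem 1).

The underlying ideas are classical. That estimation is harmless when the mean of a statistic is flat in the parameter is the principle of Randles (1982); see also Pierce (1982). Flattening the mean by subtracting a multiple of the score is the device of Neyman (1959). The Gaussian identity behind item 3 is known from shrinkage estimation (Judge and Bock 1978). We prove the versions that we need.

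Section 2 defines the statistics, Sections 3 and 4 state the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 The grouped Farrington statistic

### 2.1 Model, groups and statistics

The responses $y_1,\dots,y_n\in\{0,1\}$ are independent, and the covariates $x_i$ lie in $\mathbb R^p$ with $p$ fixed. For a coefficient vector $\gamma$, put $\pi_i(\gamma)=\operatorname{expit}(x_i^\top\gamma)$. The records are divided into $G$ groups of sizes $n_g$. Define the following functions of $\gamma$:

$$
v_i=\pi_i(1-\pi_i),\qquad M=\sum_i v_ix_ix_i^\top,\qquad \bar\pi_g=\frac1{n_g}\sum_{i\in g}\pi_i,\qquad V_g=n_g\bar\pi_g(1-\bar\pi_g).
$$

With $\zeta(t)=(1-2t)/\{t(1-t)\}$, set $w_i=\zeta(\bar\pi_g)/n_g$ and $d_i=\pi_i-\bar\pi_g$ for $i\in g$.

A hat denotes evaluation at the maximum likelihood estimate $\hat\beta$. A function written without hat or argument is evaluated at $\beta$, the true or pseudo-true value. The statistics are

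$$
\mathrm{HL}=\sum_g\frac1{\hat V_g}\Big\{\sum_{i\in g}(y_i-\hat\pi_i)\Big\}^2,\qquad C=\sum_i\hat w_i(y_i-\hat\pi_i),\qquad \mathrm{EF}=\mathrm{HL}-C.
$$

### 2.2 The decomposition

For binary $y$ we have $(y-t)^2=t(1-t)+(1-2t)(y-t)$. Take $t$ to be the mean fitted risk of a group and expand its square in $\mathrm{HL}$. The diagonal terms add up to $G+C$, which gives the decomposition of EKE:

$$
\mathrm{EF}=G+Q(y,\hat\beta),\qquad Q(y,\gamma)=\sum_g\frac1{V_g(\gamma)}\sum_{i\ne j\in g}\{y_i-\bar\pi_g(\gamma)\}\{y_j-\bar\pi_g(\gamma)\}. \tag{1}
$$

Sums over $i\ne j$ run over ordered pairs.

## 3 Theory with a fixed number of groups

For fixed $G$, EKE model the standardized group residuals by a continuous random vector $r$. In this section $\mathrm{HL}=\|r\|^2$, $C=b^\top r$ and $\mathrm{EF}=\mathrm{HL}-C$, where $b=O(n^{-1/2})$ is non-random. Fix a critical value $q>0$.

**Theorem 1** (EKE, Theorem 2). *Suppose that $\sup_n\mathrm E\|r\|^2<\infty$, that $(\mathrm{HL},C)$ has a joint density, and that the density $f$ of $\mathrm{HL}$ is positive at $q$. Suppose also that the conditional density of $\mathrm{HL}$ given $C=l$ satisfies $|\partial_xf(x\mid l)|\le K_0$ for $|x-q|\le\epsilon_0$ and all $l$. Then*

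$$
\Pr(\mathrm{EF}>q)-\Pr(\mathrm{HL}>q)=-f(q)\,\mathrm E(C\mid \mathrm{HL}=q)+O(n^{-1}). \tag{2}
$$

*(a) The conditional mean is zero if $r$ and $-r$ have the same law.*

*(b) Let $r\sim N_G(\nu,\Sigma)$, where $\Sigma$ is a projection of rank $k$ whose range contains $\nu$. Write $A=b^\top\nu$, and let $f_k$ be the $\chi^2_k(\|\nu\|^2)$ density. Then $f=f_k$ and $\mathrm E(C\mid\mathrm{HL}=q)=\rho A$, where*

$$
\rho=\frac{f_{k+2}(q)}{f_k(q)}=\frac{\sqrt q}{\|\nu\|}\,\frac{I_{k/2}(\|\nu\|\sqrt q)}{I_{k/2-1}(\|\nu\|\sqrt q)}>0.
$$

Here $I$ is the modified Bessel function of the first kind, and the last expression is read as a limit at $\nu=0$. In case (b) the gain in power is $-Af_{k+2}(q)+O(n^{-1})$. Since $\nu$ is bounded, $f_{k+2}(q)$ stays away from zero. Hence, if $\sqrt nA\to a\ne0$, the gain eventually has the sign of $-a$, which is Corollary 1 of EKE.

## 4 Theory with many small groups

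### 4.1 Setting

All quantities, including $\beta$, may depend on $n$. The design conditions are those of EKE.

- **(S1)** The $x_i$ are non-random, uniformly bounded and include an intercept. The eigenvalues of $M/n$ stay in a compact subset of $(0,\infty)$.
- **(S2)** The partition does not depend on $y$, and $m\le n_g<2m$, where $m\ge2$ and $m/n\to0$.
- **(S3)** $\varrho=\max_g\max_{i,j\in g}|\pi_i-\pi_j|\to0$.

Thus $G\asymp n/m\to\infty$. By equal group sizes we mean $n_g=m$ for all $g$.

Write $\mathrm Ey_i=\pi_i^\dagger=\pi_i+h_i$ and $\varepsilon_i=y_i-\pi_i^\dagger$. Put $H=\max_i|h_i|$, $\delta_g=\sum_{i\in g}h_i$ and

$$
\Delta_n=\sum_g\frac1{V_g}\sum_{i\ne j\in g}h_ih_j,\qquad A_n=\sum_iw_ih_i,\qquad W=\sum_g\frac1{V_g}\sum_{i\ne j\in g}\varepsilon_i\varepsilon_j.
$$

One condition covers both the null hypothesis, $h=0$, and the local alternatives.

- **(L)** $\sum_ix_ih_i=0$, $H\to0$, $\sqrt G\,\varrho H\to0$ and $\Delta_n=O(\sqrt G)$.

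Its first equation says that $\beta$ is the pseudo-true value.

For $a\in\mathbb R^n$, let $a_i^\perp=a_i-x_i^\top M^{-1}\sum_jv_ja_jx_j$ be the residual from the regression of $a$ on the covariates with weights $v_i$. With $\tau_g=\sum_{i\in g}v_i=V_g-\sum_{i\in g}d_i^2$, the centring constant is

$$
\mu_n=\sum_g\frac{\tau_g}{V_g}=G-\sum_g\frac1{V_g}\sum_{i\in g}d_i^2, \tag{3}
$$

and the variances are

$$
\sigma_Q^2=2\sum_g\frac1{V_g^2}\sum_{i\ne j\in g}v_iv_j,\qquad \sigma_L^2=\sum_iv_i(w_i^\perp)^2,\qquad \sigma_{\mathrm{HL}}^2=\sigma_Q^2+\sigma_L^2.
$$

Expanding the sums recovers the formulas of EKE. Finally, with $z_i=\zeta(\pi_i)$, put

$$
R_n=\frac1n\sum_iv_i(z_i^\perp)^2,\qquad R_n^*=\frac1n\sum_iv_i(mw_i^\perp)^2=\frac{m^2\sigma_L^2}{n}.
$$

Let $B=\{\gamma:\|\gamma-\beta\|\le1\}$. A family of non-random functions of $\gamma$ is *regular* if the functions and their first two derivatives are continuous and bounded on $B$, uniformly in $n$ and all indices. Weights $a_i(\gamma)$ are *admissible* if the family $ma_i(\gamma)$ is regular. For such weights, put

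$$
\ell_a=\sum_i\hat a_i(y_i-\hat\pi_i),\qquad \sigma_a^2=\sigma_Q^2+\sum_iv_i\{(w-a)_i^\perp\}^2.
$$

All constant weights of order $1/m$ are admissible. By Lemma 1 below, so are the $w_i$, and $\ell_w=C$.

### 4.2 The null limit

**Theorem 2** (EKE, Theorem 3). *Assume (S1)–(S3) and the null hypothesis.*

*(i) Both $(\mathrm{EF}-\mu_n)/\sigma_Q$ and $(\mathrm{HL}-\mu_n)/\sigma_{\mathrm{HL}}$ converge in distribution to $N(0,1)$.*

*(ii) $\sigma_Q^2=2\sum_g(1-1/n_g)\{1+o(1)\}$. For equal group sizes, $R_n^*=R_n+o(1)$ and $\sigma_{\mathrm{HL}}^2/\sigma_Q^2=1+R_n/\{2(m-1)\}+o(1)$.*

*(iii) If $\liminf R_n^*>0$, then $\big((\mathrm{EF}-\mu_n)/\sigma_Q,\ C/\sigma_L\big)$ converges to a pair of independent standard normal variables.*

*(iv) These statements remain true with the moments evaluated at $\hat\beta$.*

*(v) For all admissible weights, $(\mathrm{HL}-\ell_a-\mu_n)/\sigma_a\to N(0,1)$. The variance $\sigma_a^2$ is smallest at $a=w$, that is, for $\mathrm{EF}$. Moreover $\mathrm{EF}=\mu_n+W+o_p(\sqrt G)$, an expansion free of $\hat\beta$.*

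*(vi) Let the group sizes be equal, with $m$ fixed or $m\to\infty$; in the latter case read $1/m$ as zero. Suppose that $\sqrt G\varrho^2\to0$, or that the groups are consecutive in the order of the $\pi_i$. Then*

$$
\frac{\mathrm{EF}-G}{\sqrt{2G}}\to N\Big(0,1-\frac1m\Big)\quad\text{and, if }R_n\to R,\quad \frac{\mathrm{HL}-G}{\sqrt{2G}}\to N\Big(0,1-\frac1m+\frac R{2m}\Big).
$$

*For fixed $m$ and level $\alpha<1/2$, the $\chi^2_{G-2}$ critical value is therefore conservative in the limit for $\mathrm{EF}$. For $\mathrm{HL}$ it is conservative when $R<2$ and liberal when $R>2$.*

For groups formed by risk, EKE reach (vi) through a density assumption on the linear predictor. No such assumption is needed here.

**Remark 1.** EKE state (iii) under $\liminf R_n>0$. By (ii), this is the same condition when the group sizes are equal. For unequal sizes it does not suffice.

To see this, take $m=2$, $x_i=(1,\eta_i)^\top$ and $\beta=(0,1)^\top$, so that $z_i=-2\sinh\eta_i$. Let $s>1$ solve $(\sinh s)/s=\tfrac32\sinh1$. Use equally many groups of three kinds: two records with $\eta=0$, two records with $\eta=1$, and three records with $\eta=s$. Conditions (S1)–(S3) hold, and $R_n$ is a positive constant because $\sinh$ is strictly convex on $[0,\infty)$. But $w_i=-\eta_i\sinh1$ is linear in $x_i$, so $\sigma_L=0$ and $C/\sigma_L$ is undefined.

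### 4.3 Local power

**Theorem 3** (EKE, Theorem 4). *Assume (S1)–(S3) and (L), and let $\Delta_n/\sigma_Q\to\theta_Q$, $A_n/\sigma_{\mathrm{HL}}\to\vartheta$ and $\sigma_Q/\sigma_{\mathrm{HL}}\to\omega$. Then*

$$
\frac{\mathrm{EF}-\hat\mu_n}{\hat\sigma_Q}\to N(\theta_Q,1),\qquad \frac{\mathrm{HL}-\hat\mu_n}{\hat\sigma_{\mathrm{HL}}}\to N(\omega\theta_Q+\vartheta,1).
$$

*The one-sided $\mathrm{EF}$ test has the greater limiting power exactly when*

$$
\lim\frac{\Delta_n(\sigma_{\mathrm{HL}}/\sigma_Q-1)-A_n}{\sigma_{\mathrm{HL}}}=(1-\omega)\theta_Q-\vartheta>0. \tag{4}
$$

*This holds if $\vartheta<0\le\theta_Q$. It also holds if $\vartheta=0<\theta_Q$, $m$ is bounded and $\liminf R_n^*>0$. The limiting power of $\mathrm{HL}$ is below its size exactly when $\lim(A_n+\Delta_n)/\sigma_{\mathrm{HL}}<0$.*

EKE also assume $mH^2\to0$, which we do not need. They express the comparisons as inequalities between $A_n$ and $\Delta_n$. As statements about limiting power, these must be strict in the limit, as in (4). For example, $m\to\infty$ forces $\omega=1$, and the two limiting powers then agree at $\vartheta=0$.

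### 4.4 Removing the estimated coefficients

The four statements below assume (S1)–(S3) and (L). The symbol $\nabla$ denotes differentiation in $\gamma$.

**Lemma 1.** *On $B$, the risks $\pi_i(\gamma)$ stay in a fixed compact subset of $(0,1)$, and the eigenvalues of $M(\gamma)/n$ are bounded away from zero. The estimate $\hat\beta$ exists with probability tending to one, and $\hat\beta-\beta=O_p(n^{-1/2})$.*

In particular, the families $\pi_i$, $\bar\pi_g$, $m/V_g$ and $mw_i$ are regular.

**Lemma 2** (substitution). *Let $F(y,\gamma)$ be affine in each $y_i$ separately and twice continuously differentiable in $\gamma$. Suppose, uniformly on $\{0,1\}^n\times B$, that $\nabla^2F=O(n)$ and that changing any one response changes $\nabla F$ by $O(1)$. Then*

$$
F(y,\hat\beta)=F(y,\beta)+O_p\big(1+n^{-1/2}\|\nabla F(\pi^\dagger,\beta)\|\big).
$$

The gradient on the right is non-random. It is small for $Q$, because the mean of a pair product is quadratic in the bias of the risks. For $\ell_a$, the likelihood equations allow us to make it small without changing the statistic.

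**Proposition 1.** *We have $\hat\mu_n=\mu_n+o_p(\sqrt G)$ and, for all admissible weights,*

$$
\mathrm{EF}=\mu_n+\Delta_n+W+o_p(\sqrt G), \tag{5}
$$

$$
\ell_a=\sum_ia_ih_i+\sum_ia_i^\perp\varepsilon_i+o_p(\sqrt n/m). \tag{6}
$$

The leading random terms are sums over independent groups.

**Lemma 3.** *Let $\lambda=O(G^{-1/2})$ and $c_1,\dots,c_n$ be non-random, with $\max_i|c_i|=O(n^{-1/2})$ and $\lambda^2\sigma_Q^2+\sum_iv_ic_i^2=1$. Then $\lambda W+\sum_ic_i\varepsilon_i\to N(0,1)$.*

## 5 Discussion

The proof is short because crude bounds suffice. A Hessian of order $n$ and a gradient fluctuation of order $\sqrt n$ each contribute $O_p(1)$ when $\beta$ is replaced by $\hat\beta$, whereas $\mathrm{EF}$ and $\mathrm{HL}$ vary on the scale $\sqrt G$. Only the gradient of the mean has to be calculated, whatever the group size.

Like the original theorems, Theorems 2 and 3 concern partitions that do not depend on the responses. We have not revisited the results of EKE for groups formed on fitted risks, including the classical null limit for fixed $G$, or their robustness bound.

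## Appendix: Proofs

We use three standard results on independent variables.

- **Efron–Stein inequality** (Efron and Stein 1981; Steele 1986). If changing the $i$th argument of a function changes its value by at most $K_i$, then its variance is at most $\frac12\sum_iK_i^2$.
- **Hoeffding's inequality** (Hoeffding 1963). For centred Bernoulli variables, $\Pr(|\sum_iu_i\varepsilon_i|>t)\le2\exp(-2t^2/\|u\|^2)$. By integration, $\sum_iu_i\varepsilon_i$ has $L^6$ norm $O(\|u\|)$.
- **Lyapunov's theorem.** A sum of centred variables converges to $N(0,1)$ if its variance tends to one and the sum of the third absolute moments tends to zero.

**Proof of Theorem 1.** The derivative bound and $\int f(x\mid l)\,dx=1$ give $f(q\mid l)\le(2\epsilon_0)^{-1}+K_0\epsilon_0$. Hence, uniformly over all real $l$,

$$
\int_q^{q+l}f(x\mid l)\,dx-lf(q\mid l)=O(l^2).
$$

For $|l|\le\epsilon_0$ this is the mean value theorem, and for $|l|>\epsilon_0$ each term is $O(l^2)$. Put $l=C$ and take expectations. Since $\mathrm EC^2=O(n^{-1})$, the left side of (2) equals $-\psi(q)+O(n^{-1})$, where

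$$
\psi(x)=\mathrm E\{Cf(x\mid C)\}=f(x)\,\mathrm E(C\mid\mathrm{HL}=x).
$$

This proves (2). The function $\psi$ is continuous near $q$ and is a density of the signed measure $\mathrm E(C;\mathrm{HL}\in dx)$. In case (a) that measure vanishes by symmetry, so $\psi(q)=0$.

In case (b), weighting the law of $r$ by $e^{-s\|r\|^2}$, $s\ge0$, and normalizing gives a normal law with mean $\nu/(1+2s)$. Therefore

$$
\mathrm E(Ce^{-s\mathrm{HL}})=A\,(1+2s)^{-1}\,\mathrm E\,e^{-s\mathrm{HL}}.
$$

Here $\mathrm{HL}$ has density $f_k$, and $(1+2s)^{-1}$ is the Laplace transform of $\chi_2^2$. So $\psi=Af_{k+2}$. The Bessel form of $\rho$ follows from the usual formula

$$
f_k(x)=\tfrac12e^{-(x+\|\nu\|^2)/2}(\sqrt x/\|\nu\|)^{k/2-1}I_{k/2-1}(\|\nu\|\sqrt x).\qquad\square
$$

**Proof of Lemma 1.** With $\eta_i=x_i^\top\beta$,

$$
n^{-1}\beta^\top M\beta=n^{-1}\sum_iv_i\eta_i^2\le\sup_\eta\eta^2e^{-|\eta|}<1.
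$$

So (S1) bounds $\beta$, and the risks on $B$ stay away from 0 and 1. The ratios $v_i(\gamma)/v_i$ are then bounded below, so the eigenvalues of $M(\gamma)$ on $B$ are at least $\kappa n$ for a fixed $\kappa>0$.

The rest is the usual concavity argument. By (L), the score at $\beta$ is $U=\sum_ix_i\varepsilon_i=O_p(\sqrt n)$. For $\|u\|\le1$, the log likelihood at $\beta+u$ exceeds that at $\beta$ by at most $\|U\|\|u\|-\kappa n\|u\|^2/2$. Its maximizer over $B$ therefore lies within $2\|U\|/(\kappa n)$ of $\beta$. With probability tending to one this point is interior, and strict concavity makes it the unique global maximizer. $\square$

**Proof of Lemma 2.** Because $\nabla F$ is affine in each of the independent responses, $\nabla F(y,\beta)$ has mean $\nabla F(\pi^\dagger,\beta)$. By the Efron–Stein inequality it differs from this mean by $O_p(\sqrt n)$. Insert this and Lemma 1 into Taylor's formula, valid when $\hat\beta\in B$:

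$$
F(y,\hat\beta)-F(y,\beta)=\nabla F(y,\beta)^\top(\hat\beta-\beta)+O(n\|\hat\beta-\beta\|^2).\qquad\square
$$

**Proof of Proposition 1.** Each assertion is an application of Lemma 2.

*The centring.* By (3), the function $\mu_n(\gamma)$ has Hessian $O(G)$ on $B$ and gradient $O(G\varrho)$ at $\beta$. It does not depend on $y$. Hence $\hat\mu_n-\mu_n=O_p(1+G\varrho/\sqrt n)=o_p(\sqrt G)$.

*The pair statistic.* The function $Q$ in (1) has $O(nm)$ terms, each with first and second derivatives $O(1/m)$. Each response enters $O(m)$ of them. So Lemma 2 applies.

Put $k_i=\pi_i^\dagger-\bar\pi_g=h_i+d_i$. Then $\sum_{i\in g}k_i=\delta_g$ and $\max_i|k_i|\to0$. By (L),

$$
D:=\sum_g\delta_g^2/V_g=\Delta_n+O(GH^2)=o(G).
$$

With $t=\bar\pi_g(\gamma)$, group $g$ contributes

$$
\frac{\{\sum_{i\in g}(\pi_i^\dagger-t)\}^2-\sum_{i\in g}(\pi_i^\dagger-t)^2}{n_gt(1-t)}
$$

to $Q(\pi^\dagger,\gamma)$. The derivative of this expression at $t=\bar\pi_g$ is

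$$
-\frac{2(n_g-1)\delta_g+\zeta(\bar\pi_g)\big(\delta_g^2-\sum_{i\in g}k_i^2\big)}{V_g}=O(|\delta_g|)+o(1),
$$

uniformly in $g$, since $|\delta_g|\le n_g$. Cauchy–Schwarz gives $\sum_g|\delta_g|\le\sqrt{nD}$, so $\nabla Q(\pi^\dagger,\beta)=o(\sqrt{nG})$. Lemma 2 now yields $Q(y,\hat\beta)=Q(y,\beta)+o_p(\sqrt G)$.

Substituting $y_i-\bar\pi_g=\varepsilon_i+k_i$ gives

$$
Q(y,\beta)=W+2\sum_g\frac1{V_g}\sum_{i\in g}(\delta_g-k_i)\varepsilon_i+\sum_g\frac{\delta_g^2-\sum_{i\in g}(h_i+d_i)^2}{V_g}.
$$

The middle term is centred, with variance $O(D)+o(G)=o(G)$. By (3), the last term is $\Delta_n+\mu_n-G+O(G\varrho H)$, and $G\varrho H=o(\sqrt G)$ by (L). With (1), this proves (5).

*The linear statistic.* Let $\xi=M^{-1}\sum_jv_ja_jx_j=O(1/m)$, so that $a_i^\perp=a_i-x_i^\top\xi=O(1/m)$. Keep $\xi$ fixed and take

$$
F(y,\gamma)=m\sum_i\{a_i(\gamma)-x_i^\top\xi\}\{y_i-\pi_i(\gamma)\}.
$$

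Each of the $n$ terms involves one response and has bounded first and second derivatives, so Lemma 2 applies. The likelihood equations give $F(y,\hat\beta)=m\ell_a$. Since $\sum_iv_ia_i^\perp x_i=0$,

$$
\nabla F(\pi^\dagger,\beta)=m\sum_ih_i\nabla a_i=O(nH).
$$

Hence $m\ell_a=m\sum_ia_i^\perp(\varepsilon_i+h_i)+o_p(\sqrt n)$. Finally, $\sum_ia_i^\perp h_i=\sum_ia_ih_i$ by (L), which proves (6). $\square$

**Proof of Lemma 3.** The variables $\varepsilon_i$ and $\varepsilon_i\varepsilon_j$, $i<j$, are centred and mutually uncorrelated, and $\operatorname{Var}\varepsilon_i=v_i\{1+O(H)\}$. The variance of the sum therefore tends to one. The groups make the independent, centred contributions

$$
Y_g=\frac\lambda{V_g}\Big\{\Big(\sum_{i\in g}\varepsilon_i\Big)^2-\sum_{i\in g}\varepsilon_i^2\Big\}+\sum_{i\in g}c_i\varepsilon_i.
$$

By Hoeffding's inequality, $Y_g$ has $L^3$ norm $O(|\lambda|+\sqrt{m/n})=O(G^{-1/2})$. Thus $\sum_g\mathrm E|Y_g|^3=O(G^{-1/2})\to0$, and Lyapunov's theorem applies. $\square$

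**Proof of Theorems 2 and 3.** Roman numerals refer to Theorem 2.

*Variances.* For $i\in g$ we have $v_i=(V_g/n_g)\{1+O(\varrho)\}$. This gives the formula for $\sigma_Q^2$ in (ii), and so $\sigma_Q^2\asymp G$. For equal sizes, $mw_i=z_i+O(\varrho)$. Since $a\mapsto a^\perp$ is an orthogonal projection for the weights $v_i$, it follows that $R_n^*=R_n+o(1)$. Together with $\sigma_L^2=GR_n^*/m$, this completes (ii).

*Estimated moments.* As functions of $\gamma$, the quantities $\sigma_Q^2/G$, $R_n^*$ and $R_n$ have bounded gradients on $B$, by Lemma 1. Each changes by $o_p(1)$ when evaluated at $\hat\beta$. Hence $\hat\sigma_Q/\sigma_Q$ and $\hat\sigma_{\mathrm{HL}}/\sigma_{\mathrm{HL}}$ tend to one in probability, as does $\hat\sigma_L/\sigma_L$ when $\liminf R_n^*>0$. Also $\hat\mu_n-\mu_n=o_p(\sqrt G)$. True and estimated moments are therefore interchangeable in the limits below, which gives (iv).

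*Normal limits.* Since $\mathrm{HL}-\ell_a=\mathrm{EF}+\ell_{w-a}$ and $\sqrt n/m=O(\sqrt G)$, Proposition 1 gives

$$
\frac{\mathrm{HL}-\ell_a-\mu_n-\Delta_n-\sum_i(w_i-a_i)h_i}{\sigma_a}=\frac{W+\sum_i(w-a)_i^\perp\varepsilon_i}{\sigma_a}+o_p(1). \tag{7}
$$

Here $1/\sigma_a=O(G^{-1/2})$ and $(w-a)_i^\perp=O(1/m)$. By Lemma 3, the right side converges to $N(0,1)$. The choices $a=w$ and $a=0$ give (i) and both limits of Theorem 3. For general $a$ and $h=0$, equations (7) and (5) give (v).

For (iii), the hypothesis makes the remainder in (6) $o_p(\sigma_L)$ and gives $w_i^\perp/\sigma_L=O(n^{-1/2})$. For any $s^2+t^2=1$, apply Lemma 3 with $\lambda=s/\sigma_Q$ and $c_i=tw_i^\perp/\sigma_L$. The Cramér–Wold device yields the joint limit.

*The chi-squared reference.* Let $\varrho_g$ be the range of the risks in group $g$. By (3), $G-\mu_n=O(\sum_g\varrho_g^2)$. This is $o(\sqrt G)$ if $\sqrt G\varrho^2\to0$. It is also $o(\sqrt G)$ for consecutive groups, since then $\sum_g\varrho_g\le1$. The limits in (vi) follow from (i) and (ii).

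The $\chi^2_{G-2}$ critical value is $G+\sqrt{2G}\{u_\alpha+o(1)\}$, where $u_\alpha=\Phi^{-1}(1-\alpha)>0$. A limiting variance $s^2$ thus gives limiting size $1-\Phi(u_\alpha/s)$. This is below $\alpha$ for $s<1$ and above $\alpha$ for $s>1$, which completes (vi).

*Power.* A one-sided test with limit $N(\theta,1)$ has limiting power $\Phi(\theta-u_\alpha)$. Comparing the two limiting means with each other gives (4), and comparing that of $\mathrm{HL}$ with zero gives the bias criterion. The two sufficient conditions follow because $\omega\le1$ and $\sigma_L^2/\sigma_Q^2\asymp R_n^*/m$. $\square$
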